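# Nash and Stackelberg Equilibria of Nonzero-Sum Inspection Games with Commonly Ranked Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCann and Dahan (2025) solved a zero-sum Bayesian game in which an inspector places heterogeneous sensors, at most one per location, and an adversary hides heterogeneous items in locations of known capacities. We extend their theorem in three ways. The players may value the items differently, the capacities may be private to the adversary, and the inspector may choose from any finite set of coverage vectors that is invariant under permutations of the locations. We assume that the players' types are independent and that all adversary types rank the locations by capacity in the same order. We construct a Nash equilibrium with linear support and prove that it is also a strong Stackelberg equilibrium. It is therefore a best Nash equilibrium for the inspector, and commitment cannot improve on it. With at most one sensor per location, we compute a compact description of this equilibrium in $O(N\log N)$ operations, where $N$ is the input size. The earlier bound, for the zero-sum case, was cubic. When independent sensors may share a location, the adversary's strategy is unchanged, but the inspector's equilibrium payoff is strongly NP-hard to compute. For that case we give an approximation scheme that runs in near-linear time for every fixed accuracy.

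**Key words:** Strategic inspection; nonzero-sum game; incomplete information; Stackelberg equilibrium; approximation scheme

## 1. Introduction

### 1.1. Motivation

A customs agency and a smuggler seldom agree on which cargo matters most. The agency measures a shipment by the harm it would cause. The smuggler measures it by the revenue lost and the penalty incurred if it is seized. A cheap synthetic drug can rank first on one scale and last on the other. The agency may also know which ports offer more room for contraband without knowing how many containers a given organization controls. Finally, it may want to send several inspection teams to one large port.

McCann and Dahan (2025) showed how to coordinate heterogeneous resources under incomplete information when these features are absent. Their game is zero-sum, its capacities are common knowledge, and each location receives at most one sensor. They propose removing the last restriction as future work.

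Dropping the zero-sum assumption raises a further difficulty. Equilibria can then have different payoffs, and the best strategy against an adversary who observes the inspection policy need not belong to any Nash equilibrium. This leads to our research question: *When the players value contraband differently, can the inspector efficiently find one policy that is optimal both in equilibrium and under commitment?*

### 1.2. Contributions

Our positive results assume independent types, a capacity ranking shared by all adversary types, and an inspection technology that treats locations symmetrically.

– We construct a Nash equilibrium with linear support for arbitrary nonnegative item valuations on both sides, and we prove that it is a strong Stackelberg equilibrium (Theorem 1). The adversary's strategy does not depend on the inspector's resources. Each inspector type has to solve only one linear maximization over her coverage vectors. The equilibrium theorem of McCann and Dahan (2025, Theorem 1) is the zero-sum case with known capacities and one sensor per location.

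– With at most one sensor per location, we compute the equilibrium in $O(N\log N)$ operations, even when identical items are listed only through their counts. Each strategy is returned as a rule that turns one uniform random number into a plan. In the game of McCann and Dahan, with $n$ locations, $m$ items and type sets $\Theta_A,\Theta_I$, we have $N=O(m|\Theta_A|+n|\Theta_I|)$. Their algorithm for the adversary takes $O(mn(n+|\Theta_A|))$ time on sorted data.

– We determine the approximability of the inspector's payoff when independent sensors may share a location (Theorem 2). A $(1-\varepsilon)$-optimal inspection strategy is computable in $O(N\log N)+|\Theta_I|\,g(\varepsilon)$ operations, for a function $g$ of $\varepsilon$ alone. Exact computation is strongly NP-hard, and no fully polynomial scheme exists unless P = NP.

– We show that without the shared capacity ranking, the Stackelberg problem is NP-hard even with one sensor per location (Proposition 3).

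### 1.3. Related Work

The closest work is McCann and Dahan (2025), which builds on McCann and Dahan (2022). We take two ideas from it: grouping the locations into zones of equal expected damage, and cycling the inspector's resources within each zone. Bahamondes and Dahan (2024a) solve a zero-sum game with identical resources and location-specific detection rates. Bahamondes and Dahan (2024b) add overlapping monitoring sets and obtain curvature-dependent approximations. Our model does not include location-specific rates.

In nonzero-sum security games, Stackelberg strategies are Nash strategies under a mild condition when the attacker selects one target (Korzhyk et al. 2011b). With several attacker resources this fails, and Stackelberg strategies are NP-hard to compute, although a Nash equilibrium can be found in polynomial time (Korzhyk et al. 2011a). Commitment is also NP-hard against a privately informed follower, both in general games (Conitzer and Sandholm 2006) and in security games (Li et al. 2016). Our adversary has both many resources and private information, yet optimal commitment is achieved in a Nash equilibrium. The security games above attach payoffs to targets, whereas we attach them to items. In particular, our results do not answer the question of Conitzer (2026) on Bayesian security games.

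Several of our tools are known. In the zero-sum case, the zones are an instance of the decomposition behind the lexicographically optimal base of Fujishige (1980), which Hellerstein and Lidbetter (2023) apply to search games. Passing to a concave majorant is the ironing technique of Myerson (1981). For a single adversary type, the windows in our algorithm are those of the left-curtain coupling of Beiglböck and Juillet (2016). Hobson and Norgilas (2019) and Bäuerle and Schmithals (2019) construct that coupling for measures with atoms. We synchronize the windows across types, and we use their nesting to turn them into feasible plans by systematic sampling (Madow 1949).

With shared locations, the inspector's best response is a special case of weapon-target assignment (Lloyd and Witsenhausen 1986, Ahuja et al. 2007). Our hardness result is close to that of Burkard et al. (1996) for three-dimensional assignment with product costs. Our approximation scheme uses bundling and rounding in the manner of scheduling algorithms (Alon et al. 1998).

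## 2. Problem Description

An inspector $I$ and an adversary $A$ interact on the locations $L=[\![1,n]\!]$. Their types $\eta\in\Theta_I$ and $\theta\in\Theta_A$ are drawn independently from commonly known distributions $\pi_I$ and $\pi_A$ with full support on finite sets. Each player observes only their own type.

An adversary of type $\theta$ has capacity $c^\theta_\ell\in\mathbb Z_{\ge0}$ at location $\ell$. We assume that the capacities are *commonly ranked*:

$$c^\theta_1\ge c^\theta_2\ge\dots\ge c^\theta_n\qquad\forall\,\theta\in\Theta_A.\tag{A1}$$

If the capacities do not depend on the type, (A1) is only a choice of labels. Let $C^\theta_k=\sum_{\ell\le k}c^\theta_\ell$. The adversary holds $C^\theta_n$ items. Item $j$ has a *damage value* $v^\theta_j\ge0$, which the inspector gains by detecting it, and a *stake* $w^\theta_j\ge0$, which the adversary then loses. No relation between the two is assumed. Items with $v^\theta_j=w^\theta_j=0$ represent unused capacity. An *allocation plan* $\psi$ partitions the items into sets $\psi(1),\dots,\psi(n)$ with $|\psi(\ell)|=c^\theta_\ell$.

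An inspector of type $\eta$ selects a *coverage vector* $z$ from a finite nonempty set $\mathcal Z^\eta\subset[0,1]^n$. An item at location $\ell$ is then detected with probability $z_\ell$. We assume that

$$\text{each }\mathcal Z^\eta\text{ is closed under permutations of the coordinates.}\tag{A2}$$

Under *exclusive coverage*, type $\eta$ has $n$ sensors with detection rates $d^\eta_1\ge\dots\ge d^\eta_n$, some possibly zero, and places one at each location. Then $\mathcal Z^\eta$ consists of the permutations of $d^\eta$. Section 4 treats *overlapping coverage*, where sensors may share a location.

The inspector maximizes the expectation of $u_I$, and the adversary minimizes that of $u_A$, where

$$u_I(z,\psi\mid\theta)=\sum_{\ell\in L}z_\ell\sum_{j\in\psi(\ell)}v^\theta_j,\qquad u_A(z,\psi\mid\theta)=\sum_{\ell\in L}z_\ell\sum_{j\in\psi(\ell)}w^\theta_j.$$

We call this game $\Gamma$. The game of McCann and Dahan (2025) has $w=v$, positive type-independent capacities, and exclusive coverage.

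A strategy $\sigma_I$ or $\sigma_A$ assigns a distribution over actions to each type. A profile $(\sigma_I,\sigma_A)$ is a *Nash equilibrium* (NE) if every type of each player best responds. It is a *strong Stackelberg equilibrium* (SSE) if it maximizes the inspector's expected payoff among all profiles in which every adversary type best responds. An SSE models an inspector who commits to a policy before types are drawn, and an adversary who observes that policy and breaks ties in her favor.

The items of a type are given in *lots*, each consisting of a damage value, a stake and a count. Let $K_A$ be the total number of lots and $K_I$ the total number of listed sensors, over all types. We measure the input size by

$$N=n(|\Theta_A|+|\Theta_I|)+K_A+K_I.$$

Running times count arithmetic operations, comparisons and integer parts, and they include all sorting.

## 3. Characterization and Computation of Equilibrium Strategies

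### 3.1. Preliminary Analysis

Let $\zeta(\sigma_I)\in[0,1]^n$ be the expected coverage vector, and let $\xi_\ell(\sigma_A)$ be the expected damage value placed at location $\ell$. Both expectations include the draw of the type. By independence, the inspector earns $\langle z,\xi(\sigma_A)\rangle$ from the coverage vector $z$. An adversary of type $\theta$ loses $u_A(\zeta(\sigma_I),\psi\mid\theta)$ from the plan $\psi$.

The adversary therefore sends his lowest stakes to the best-covered locations. We index the items of each type so that

$$w^\theta_1\le w^\theta_2\le\cdots,\quad\text{with equal stakes listed by nonincreasing damage value.}\tag{1}$$

If the first $k$ locations are covered best, the expected damage value that they attract is

$$G(k)=\sum_{\theta\in\Theta_A}\pi_A(\theta)\sum_{j=1}^{C^\theta_k}v^\theta_j,\qquad k\in[\![0,n]\!].$$

Let $\Xi$ be the least concave majorant of $G$ on $[\![0,n]\!]$. Let $0=k_0<k_1<\dots<k_r=n$ consist of the two endpoints and the points where the slope of $\Xi$ changes. Thus $\Xi(k_i)=G(k_i)$ for every $i$. We define the *zones* $Z_i$, the *blocks* $J^\theta_i$ and the *targets* $\bar\xi_\ell$ by

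$$Z_i=[\![k_{i-1}+1,k_i]\!],\qquad J^\theta_i=[\![C^\theta_{k_{i-1}}+1,C^\theta_{k_i}]\!],\qquad\bar\xi_\ell=\Xi(\ell)-\Xi(\ell-1).$$

In the game of McCann and Dahan, these are the zones and targets of their Algorithm 1.

The two valuations play separate roles. Stakes decide which block of items enters a zone, and damage values decide how the block is spread within the zone. For the second task, re-sort each block by nondecreasing damage value. Lay the $p$-th item of the resulting list of type $\theta$ on the interval $[p-1,p)$. Let $f_\theta(x)$ be the damage value of the item lying on $x\in[0,C^\theta_n)$.

**LEMMA 1.** *The targets are nonnegative, nonincreasing and constant on each zone. For every $i\in[\![1,r]\!]$ and $\ell\in Z_i$,*

$$\sum_{\theta\in\Theta_A}\pi_A(\theta)\int_{C^\theta_{k_{i-1}}}^{C^\theta_\ell}f_\theta(x)\,dx\;\le\;(\ell-k_{i-1})\,\bar\xi_\ell,\tag{2}$$

*with equality when $\ell=k_i$.*

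The minimax theorem is not available in $\Gamma$. The next lemma takes its place, by bounding what the inspector can obtain from any adversary who best responds. We write $\zeta^\downarrow$ for the nonincreasing rearrangement of $\zeta$.

**LEMMA 2.** *Assume (A1). Let $\zeta\in[0,1]^n$, and suppose that every plan used by each type $\theta$ under $\sigma_A$ minimizes $u_A(\zeta,\cdot\mid\theta)$. Then*

$$\langle\zeta,\xi(\sigma_A)\rangle\le\langle\zeta^\downarrow,\bar\xi\rangle.$$

### 3.2. Equilibrium Properties and Computation

We first construct an allocation strategy that keeps each block in its zone and meets every target. The construction gives location $\ell$ a subset $E^\theta_\ell\subseteq[0,C^\theta_n)$ of length $c^\theta_\ell$, in a single sweep from left to right.

Call $[C^\theta_{\ell-1},C^\theta_\ell)$ the *cell* $\ell$ of type $\theta$. Cut each nonempty cell wherever the lot changes. This gives $O(N)$ *pieces*, each with integer endpoints and with $f_\theta$ constant on it. The pieces of a zone form one queue, ordered first by cell index, then by type, then from left to right.

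Each type has a *frontier* $y_\theta$ and a *stack* $T_\theta$. The stack holds the points that the frontier has passed and that are not yet assigned. To *feed* is to move a frontier continuously through the first unfinished piece of the queue, adding the points passed to that type's stack, and then to continue with the next piece. The *window* $W^\theta_\ell$ is the rightmost part of $T_\theta$ of total length $c^\theta_\ell$. All these sets are finite unions of intervals of the form $[x,y)$. The *load* of the windows is

$$\Lambda_\ell=\sum_{\theta\in\Theta_A}\pi_A(\theta)\int_{W^\theta_\ell}f_\theta(x)\,dx.$$

> **Algorithm 1: Sweep for the Adversary's Strategy**
>
> 1. **for** $i=1,\dots,r$ **do**
> 2. $\quad$ Queue the pieces of zone $Z_i$, and set $y_\theta\leftarrow C^\theta_{k_{i-1}}$, $T_\theta\leftarrow\emptyset$ for all $\theta$
> 3. $\quad$ **for** $\ell=k_{i-1}+1,\dots,k_i$ **do**
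> 4. $\qquad$ Feed until $y_\theta\ge C^\theta_\ell$ for all $\theta$
> 5. $\qquad$ Feed until $\Lambda_\ell=\bar\xi_\ell$
> 6. $\qquad$ $E^\theta_\ell\leftarrow W^\theta_\ell$ and $T_\theta\leftarrow T_\theta\setminus E^\theta_\ell$ for all $\theta$
> 7. **return** the sets $E^\theta_\ell$

Lines 4 and 5 do nothing if their condition already holds. The output defines a strategy $\sigma^*_A$ by the following rule:

$$\text{draw }u\text{ uniformly in }[0,1),\text{ and send the item on }[p-1,p)\text{ to the }\ell\text{ with }p-1+u\in E^\theta_\ell.\tag{3}$$

**PROPOSITION 1.** *Under (A1), Algorithm 1 is well-defined and has the following properties:*

*(i) For every $u\in[0,1)$ and every type $\theta$, rule (3) gives an allocation plan that sends each block $J^\theta_i$ to the zone $Z_i$.*

*(ii) $\xi(\sigma^*_A)=\bar\xi$.*

*(iii) The support sizes of all adversary types sum to at most $n-r+|\Theta_A|$.*

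*(iv) The targets and the sets $E^\theta_\ell$ are computed in $O(N\log N)$ operations. Given $u$, the plan of a type, written as counts of items by lot and location, is obtained in time linear in $n$ plus that type's number of lots.*

For the inspector we use the cycling of McCann and Dahan (2025, Algorithm 3). Given a vector $z$, draw $u$ uniformly in $[0,1)$ and shift the coordinates within each zone $Z_i$ cyclically by $\lfloor u|Z_i|\rfloor$ places. Let $\rho[z]$ be the distribution of the resulting vector.

**PROPOSITION 2.** *Assume (A1) and (A2). For each $\eta\in\Theta_I$, let $z^\eta\in\mathcal Z^\eta$ be nonincreasing, and set $\sigma_I(\cdot\mid\eta)=\rho[z^\eta]$. Then each type $\eta$ uses at most $n-r+1$ vectors, all of which lie in $\mathcal Z^\eta$ and earn $\langle z^\eta,\bar\xi\rangle$ against $\sigma^*_A$. Moreover, $\sigma^*_A$ is a best response to $\sigma_I$.*

It remains to choose the vectors $z^\eta$. Define

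$$V^\eta=\max_{z\in\mathcal Z^\eta}\langle z,\bar\xi\rangle,\qquad V=\sum_{\eta\in\Theta_I}\pi_I(\eta)V^\eta.\tag{4}$$

Since $\bar\xi$ is nonincreasing, (A2) implies that the maximum is attained by a nonincreasing vector $z^\eta$. Let $\sigma^*_I(\cdot\mid\eta)=\rho[z^\eta]$ for such a maximizer.

**THEOREM 1.** *Consider the game $\Gamma$ with independent types, under (A1) and (A2), with arbitrary nonnegative damage values and stakes.*

*(i) The profile $(\sigma^*_I,\sigma^*_A)$ is a Nash equilibrium, and it gives the inspector the expected payoff $V$.*

*(ii) It is also a strong Stackelberg equilibrium. In particular, no Nash equilibrium gives the inspector more than $V$.*

*(iii) Each inspector type uses at most $n-r+1$ actions, and the adversary types use at most $n-r+|\Theta_A|$ plans in total.*

*(iv) The strategy $\sigma^*_A$ does not depend on the inspector's data and is computed, in the form (3), in $O(N\log N)$ operations. Under exclusive coverage, the same bound holds for the whole profile, with $\sigma^*_I(\cdot\mid\eta)=\rho[d^\eta]$, and for the payoff*

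$$V=\sum_{i=1}^r\frac{G(k_i)-G(k_{i-1})}{k_i-k_{i-1}}\sum_{\ell\in Z_i}\mathbb E_{\eta\sim\pi_I}[d^\eta_\ell].\tag{5}$$

In the game of McCann and Dahan, (5) reduces to their formula for the value. Writing out every allocation plan of $\sigma^*_A$ in that game takes a further $O(m(n+|\Theta_A|))$ operations, a factor $n$ below their bound.

Their support bound also improves. If capacities do not depend on the type, apply Proposition 1 to one fictitious type whose $j$-th item has stake $j$ and damage value $\mathbb E_\theta[v^\theta_j]$. This type has the same function $G$. All true types can then use the resulting distribution, which has at most $n-r+1$ plans, keeps the blocks in their zones and meets the targets.

**EXAMPLE 1.** Let each player have one type. The capacities are $(2,2,1)$, and coverage is exclusive with rates $(1,\tfrac12,0)$. The items have stakes $(1,2,3,4,5)$ and damage values $(5,3,0,1,5)$. Then $G=(0,8,9,14)$, the zones are $\{1\}$ and $\{2,3\}$, and $\bar\xi=(8,3,3)$.

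In the second zone, the window of location 2 starts at $[2,4)$ with load 1 and stops at $E_2=[2.4,4.4)$. This leaves $E_3=[2,2.4)\cup[4.4,5)$. Hence location 3 receives item 3 with probability $0.4$, and item 5 otherwise. The inspector places her best sensor at location 1 and rotates the other two. She earns $V=9.5$, whereas the zero-sum game with these damage values has value 7.

The game has another NE. The best sensor and item 1 go to location 3. The pairs $\{2,3\}$ and $\{4,5\}$ go to locations 1 and 2 in uniformly random order, and so do the remaining sensors. There the inspector earns only $7.25$, so the choice of equilibrium in Theorem 1(ii) matters. △

The payoff $V$ cannot be raised by disclosing information. Under a mild condition, it also does not depend on favorable tie-breaking.

**COROLLARY 1.** *Under the assumptions of Theorem 1:*

*(i) Suppose the inspector commits to a strategy and to a finitely valued random signal of her type and realized coverage vector. If the adversary best responds after seeing the signal, she earns at most $V$.*

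*(ii) If, within each type, items with equal stakes have equal damage values, then every best response to $\sigma^*_I$ gives the inspector exactly $V$.*

We close with two limits of the theorem. First, take a single lot of items with positive damage value, capacities $n,n-1,\dots,1$, and distinct unsorted detection rates. The inspector's only equilibrium strategy sorts the rates. Thus an algorithm that accesses the rates only by comparisons needs $\Omega(N\log N)$ of them. Second, the common ranking cannot be dropped.

**PROPOSITION 3.** *Without (A1), computing the inspector's strong Stackelberg payoff is NP-hard. This holds even for one inspector type, exclusive coverage, and capacities, rates, damage values and stakes in $\{0,1\}$.*

## 4. Overlapping Coverage

### 4.1. Problem Definition

Now let type $\eta$ own any finite list of sensors with rates $d^\eta_s\in[0,1]$. She sends pairwise disjoint sets $S_1,\dots,S_n$ of sensors to the locations. Sensors detect independently, so

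$$z_\ell=1-\prod_{s\in S_\ell}(1-d^\eta_s).$$

These coverage vectors satisfy (A2). Under (A1), Theorem 1 therefore applies, with the same zones and the same strategy $\sigma^*_A$ as under exclusive coverage. All that remains is problem (4), which becomes

$$V^\eta=\max_{S_1,\dots,S_n}\ \sum_{\ell\in L}\bar\xi_\ell\Big(1-\prod_{s\in S_\ell}(1-d^\eta_s)\Big).\tag{6}$$

### 4.2. Solution Method

By Proposition 2, the adversary best responds exactly even if the inspector solves (6) only approximately. One approximate solution per inspector type is therefore enough. To find it, we bundle the weak sensors and round the rates, so that boundedly many sensor patterns can occur at a location. The concavity of $\Xi$ then lets us restrict the number of locations using each pattern to a grid of logarithmic size.

**THEOREM 2.** *Consider $\Gamma$ with independent types, (A1) and overlapping coverage.*

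*(i) There is a function $g$ such that, for every $\varepsilon\in(0,1)$, a strategy $\sigma^\varepsilon_I$ with the following properties can be computed in $O(N\log N)+|\Theta_I|\,g(\varepsilon)$ operations. It has the form $\rho[z^\eta]$ for each type, and hence at most $n-r+1$ actions per type. The strategy $\sigma^*_A$ is an exact best response to it. Against $\sigma^*_A$, each inspector type earns at least $1-\varepsilon$ times her best-response payoff. In particular, the inspector earns at least $1-\varepsilon$ times the strong Stackelberg payoff $V$.*

*(ii) Computing $V$ is strongly NP-hard, and $V$ has no fully polynomial-time approximation scheme unless P = NP. Both statements hold for zero-sum games with one type per player and identical items.*

The two players thus face problems of different difficulty. The adversary finds an exact equilibrium strategy in near-linear time, even in zero-sum games whose value is NP-hard to compute. The function $g$ in our proof grows very quickly, so part (i) is a complexity result and we do not propose it as a practical method.

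## 5. Conclusion

We extended the equilibrium theorem of McCann and Dahan (2025) to unequal valuations, commonly ranked private capacities and location-symmetric inspection technologies. With independent types, one explicit profile is both a Nash equilibrium and a strong Stackelberg equilibrium. It is computable in near-linear time under exclusive coverage. Under overlapping coverage, the inspector's part is strongly NP-hard but has an approximation scheme that is near-linear for each fixed accuracy.

Our results do not cover correlated types, location-specific detection rates, or rates that depend jointly on the sensor and the item. Proposition 3 also leaves open whether a Nash equilibrium can be found in polynomial time without (A1).

## Proofs of Statements

**Proof of Lemma 1.** The function $\Xi$ is concave, and it is affine between consecutive points $k_i$. Hence the targets are nonincreasing, and on $Z_i$ they equal $(G(k_i)-G(k_{i-1}))/|Z_i|$. This is nonnegative because $G$ is nondecreasing.

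The integral for type $\theta$ in (2) is the sum of the $C^\theta_\ell-C^\theta_{k_{i-1}}$ smallest damage values in $J^\theta_i$. It is at most the sum over the same number of initial items of $J^\theta_i$ in the order (1). The left side of (2) is therefore at most

$$G(\ell)-G(k_{i-1})\le\Xi(\ell)-\Xi(k_{i-1})=(\ell-k_{i-1})\bar\xi_\ell.$$

For $\ell=k_i$, the whole block is summed and $G(k_i)=\Xi(k_i)$, so equality holds. □

**Proof of Lemma 2.** For $t\in[0,1]$, let $L_t=\{\ell:\zeta_\ell>t\}$. Fix a type $\theta$ and a plan that it uses. No item placed in $L_t$ has a strictly larger stake than an item placed outside $L_t$, since exchanging the two would strictly reduce the loss.

Let $h=\sum_{\ell\in L_t}c^\theta_\ell$. If $h>0$, the items in $L_t$ consist of all items with stake below $w^\theta_h$ and some items with stake equal to $w^\theta_h$. By the tie-breaking rule in (1), their total damage value is at most $v^\theta_1+\dots+v^\theta_h$. This bound is trivial for $h=0$. By (A1), $h\le C^\theta_{|L_t|}$. Damage values are nonnegative, so taking expectations gives

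$$\sum_{\ell\in L_t}\xi_\ell(\sigma_A)\le G(|L_t|)\le\Xi(|L_t|).\tag{EC.1}$$

Integrating over $t$ yields

$$\langle\zeta,\xi(\sigma_A)\rangle=\int_0^1\sum_{\ell\in L_t}\xi_\ell(\sigma_A)\,dt\le\int_0^1\sum_{\ell=1}^{|L_t|}\bar\xi_\ell\,dt=\langle\zeta^\downarrow,\bar\xi\rangle.\qquad\square$$

**Proof of Proposition 1.** Fix a zone $[\![a+1,b]\!]$ with common target $\lambda$. Each $f_\theta$ is nonnegative and nondecreasing on $[C^\theta_a,C^\theta_b)$.

*The algorithm is well-defined.* Suppose that the locations $a+1,\dots,\ell-1$ have received sets of the prescribed lengths, each location with load $\lambda$. After line 4, the stack $T_\theta$ has length $y_\theta-C^\theta_{\ell-1}\ge c^\theta_\ell$, so the windows exist. We claim that $\Lambda_\ell\le\lambda$ at this moment.

*Case 1: $y_\theta=C^\theta_\ell$ for all $\theta$.* The windows are then the entire stacks. By (2), $\Lambda_\ell\le(\ell-a)\lambda-(\ell-a-1)\lambda=\lambda$.

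*Case 2: $y_\theta>C^\theta_\ell$ for some $\theta$.* The queue is ordered by cell index, so feeding passed cell $\ell$ during an earlier iteration. Thus $\ell>a+1$, and line 4 did nothing. For every type, $W^\theta_\ell$ lies to the left of $E^\theta_{\ell-1}$, and by (A1) it is no longer than that set. Hence $\int_{W^\theta_\ell}f_\theta\le\int_{E^\theta_{\ell-1}}f_\theta$, which gives $\Lambda_\ell\le\lambda$.

Now suppose that feeding continued until the queue was empty. By the equality in (2), the stacks would have total load $(b-\ell+1)\lambda$. The length of $T_\theta$ would be $c^\theta_\ell+\dots+c^\theta_b\le(b-\ell+1)c^\theta_\ell$. Its rightmost part of length $c^\theta_\ell$ would therefore carry at least a fraction $1/(b-\ell+1)$ of $\int_{T_\theta}f_\theta$, so we would have $\Lambda_\ell\ge\lambda$. Since $\Lambda_\ell$ varies continuously during feeding, line 5 terminates.

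For $\ell=b$, line 4 empties the queue and line 6 empties the stacks. Thus $E^\theta_{a+1},\dots,E^\theta_b$ partition $[C^\theta_a,C^\theta_b)$.

*(i)* Fix a type and omit it from the notation. Ignore locations of zero capacity, whose sets are empty. Let $x_\ell=\min E_\ell$, let $y_\ell$ be the frontier when $E_\ell$ is removed, and put $I_\ell=[x_\ell,y_\ell)$. From that removal onward, the stack is disjoint from $I_\ell$.

For $k<\ell$ in the zone, we thus have $x_\ell\notin I_k$ and $y_k\le y_\ell$. Hence $I_k$ is either contained in $I_\ell$ or disjoint from it. Every point of $I_\ell\setminus E_\ell$ was assigned earlier, so we have the disjoint union

$$I_\ell=E_\ell\ \cup\bigcup_{k<\ell:\ I_k\subseteq I_\ell}E_k.\tag{EC.2}$$

In particular, the length of $I_\ell$ is the integer $c_\ell+\sum_{k<\ell:\,I_k\subseteq I_\ell}c_k$. A half-open interval of integer length $h$ contains exactly $h$ points of $u+\mathbb Z$. By (EC.2) and induction on $\ell$, the set $E_\ell$ contains exactly $c_\ell$ such points, for every $u$. So (3) respects the capacities. It sends each block to its zone by the partition property above.

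*(ii)* The item on $[p-1,p)$ goes to $\ell$ with probability equal to the length of $E^\theta_\ell\cap[p-1,p)$. Hence $\xi_\ell(\sigma^*_A)=\sum_\theta\pi_A(\theta)\int_{E^\theta_\ell}f_\theta=\bar\xi_\ell$.

*(iii)* By (EC.2), the endpoints of the sets of a given type are among its points $x_\ell$ and $y_\ell$, and each $y_\ell-x_\ell$ is an integer. As $u$ runs through $[0,1)$, the plan can therefore change only at the nonzero fractional parts of the points $y_\ell$. The support size of a type is at most one plus its number of nonintegral $y_\ell$.

At any moment, at most one piece is partly fed, so at most one type has a nonintegral frontier. At the last location of a zone, no type has one. Summing over types gives at most $|\Theta_A|+n-r$.

*(iv)* Sorting the lots, computing $G$ and its upper convex hull, re-sorting the blocks and forming the queues take $O(N\log N)$ operations.

Store each stack as an array of *fragments*, that is, subintervals of pieces, from left to right. With each fragment, store the cumulative length and the cumulative integral of $f_\theta$. Let $H(t)$ be the integral of $f_\theta$ over the leftmost part of the stack of length $t$. Binary search evaluates $H(t)$ in $O(\log N)$ operations. If the stack has length $t$, its window has integral $H(t)-H(t-c^\theta_\ell)$.

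Line 4 appends fragments at constant cost each. For line 5, first evaluate $\Lambda_\ell$ in $O(|\Theta_A|\log N)$ operations. While $\Lambda_\ell<\lambda$, append the entire unfed part of the next piece and update the one term of $\Lambda_\ell$ that changes.

Suppose the last such step raises a stack's length from $t_0$ to $t_1$. On $[t_0,t_1]$, the function $H(t)$ is affine. The difference $H(t)-H(t-c^\theta_\ell)$ is nondecreasing and piecewise affine, with breakpoints only where $t-c^\theta_\ell$ is a stored cumulative length. At each breakpoint it can be evaluated in constant time. One binary search and one linear equation thus locate the stopping point. We return the excess part of the piece to the queue.

Line 6 pops fragments and splits at most one per type. Each location therefore creates at most $|\Theta_A|+1$ additional fragments. There are $O(N)$ fragments and append steps in all, and the total cost is $O(N\log N)$.

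Finally, for a given $u$, a fragment $[x,y)$ of $E^\theta_\ell$ sends $\lceil y-u\rceil-\lceil x-u\rceil$ items of its lot to $\ell$. The number of fragments of a type is linear in $n$ plus its number of lots. □

**Proof of Proposition 2.** Every vector in the support of $\rho[z^\eta]$ is a permutation of $z^\eta$, so it lies in $\mathcal Z^\eta$. The shift in zone $Z_i$ changes at $|Z_i|-1$ values of $u$. The support therefore has size at most $1+\sum_i(|Z_i|-1)=n-r+1$. Since $\xi(\sigma^*_A)=\bar\xi$ is constant on zones, each of these vectors earns $\langle z^\eta,\bar\xi\rangle$.

The shift in each zone is uniformly distributed. Hence the mean of $\rho[z^\eta]$ replaces each coordinate of $z^\eta$ by the average over its zone. It follows that $\zeta(\sigma_I)$ is nonincreasing and constant on zones. By the rearrangement inequality, a plan that fills locations $1,2,\dots,n$ with the items in the order (1) minimizes the adversary's loss. Rearranging items within a zone does not change that loss. By Proposition 1(i), every plan used by $\sigma^*_A$ is therefore a best response. □

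**Proof of Theorem 1.** *(i)* By Proposition 2, $\sigma^*_A$ is a best response to $\sigma^*_I$, and each inspector type $\eta$ earns $V^\eta$. A deviation to $z\in\mathcal Z^\eta$ earns $\langle z,\bar\xi\rangle\le V^\eta$. So the profile is an NE with payoff $V$.

*(ii)* Let $\sigma_I$ be any strategy, and let $\sigma_A$ be any best response to it. Put $\zeta=\zeta(\sigma_I)$, and let $P$ be a permutation matrix with $P\zeta=\zeta^\downarrow$. Let $(\eta,z)$ be the inspector's random type and action. By (A2), $Pz\in\mathcal Z^\eta$. Lemma 2 then gives

$$\langle\zeta,\xi(\sigma_A)\rangle\le\langle P\zeta,\bar\xi\rangle=\mathbb E\big[\langle Pz,\bar\xi\rangle\big]\le\mathbb E[V^\eta]=V.\tag{EC.3}$$

The profile $(\sigma^*_I,\sigma^*_A)$ attains this bound, so it is an SSE. The bound applies to every NE, because the adversary best responds in each of them.

*(iii)* This follows from Propositions 1(iii) and 2.

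*(iv)* Algorithm 1 uses only the adversary's data, and Proposition 1(iv) gives its running time. Under exclusive coverage, the rearrangement inequality shows that the sorted vector $d^\eta$ attains the maximum in (4). This gives (5). Sorting the rates and evaluating (5) take $O(N\log N)$ operations. □

**Proof of Corollary 1.** *(i)* Condition on a signal value of positive probability. The adversary's type still has distribution $\pi_A$ and is independent of $(\eta,z)$. He best responds to the conditional mean of $z$. Thus (EC.3), with conditional expectations, bounds the inspector's conditional payoff by the conditional mean of $V^\eta$. Averaging over signal values gives $V$.

*(ii)* For $\zeta=\zeta(\sigma^*_I)$, every level set $L_t$ has the form $[\![1,k_i]\!]$ for some $i\in[\![0,r]\!]$. In any best response, it receives $C^\theta_{k_i}$ items of lowest stake. Under the hypothesis, their total damage value does not depend on how ties are broken. Since $G(k_i)=\Xi(k_i)$, both inequalities in (EC.1) are equalities. The payoff is therefore $\langle\zeta,\bar\xi\rangle=V$. □

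**Proof of Proposition 3.** We reduce from Vertex Cover, which asks whether a given graph has a set of at most $k$ vertices meeting every edge. This problem is NP-complete (Garey and Johnson 1979).

Let the $n$ vertices be the locations. The inspector has $k$ sensors of rate 1 and $n-k$ of rate 0. The adversary's type is a uniformly random edge $\{a,b\}$. This type has capacity 1 at $a$ and at $b$, and capacity 0 elsewhere. Its two items have $(v,w)=(1,0)$ and $(v,w)=(0,1)$.

A best response to $\zeta$ puts the second item at an endpoint of least coverage, so the inspector earns $\max\{\zeta_a,\zeta_b\}$ from this type. Her expected payoff is 1 exactly when $\{\ell:\zeta_\ell=1\}$ meets every edge. That set has at most $k$ elements because $\sum_\ell\zeta_\ell=k$. Conversely, any set of at most $k$ locations can be covered with certainty. The SSE payoff is therefore 1 if and only if the required vertex cover exists. □

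**Proof of Theorem 2.** *(i)* Fix an inspector type, write $d_s$ for her rates, and discard sensors of rate zero. Let $\delta=1/\lceil5/\varepsilon\rceil$. We will use the following inequality. If $\alpha\in[0,1]$ and $\alpha d_s\le d'_s\le1$ for all $s$, then

$$1-\prod_s(1-d'_s)\ \ge\ \sum_s\alpha d_s\prod_{s'<s}(1-\alpha d_{s'})\ \ge\ \alpha\Big(1-\prod_s(1-d_s)\Big).\tag{EC.4}$$

*Step 1: Bundling.* Call a sensor *weak* if its rate is below $\delta$. Greedily group the weak sensors into bundles whose rates sum to a number in $[\delta,2\delta)$, leaving at most one *incomplete* bundle with sum below $\delta$. A bundle $B$ with rate sum $h_B$ acts as one sensor with rate

$$d_B\ge1-e^{-h_B}\ge h_B-h_B^2/2\ge(1-\delta)h_B.$$

Call the bundles and the other sensors *units*. We claim that some deployment of units has value at least $(1-\delta)^2V^\eta$.

Take an optimal solution of (6). Let $h$ be the sum of all weak rates, which we may assume positive, and let $h_\ell$ be the sum of those placed at $\ell$. Leave the other sensors in place. Independently send each bundle to $\ell$ with probability $h_\ell/h$, and leave it unused with the remaining probability. The expected probability that the bundles at $\ell$ detect an item is

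$$1-\prod_B\Big(1-\frac{h_\ell}{h}d_B\Big)\ge1-e^{-(1-\delta)h_\ell}\ge(1-\delta)^2\big(1-e^{-h_\ell/(1-\delta)}\big),$$

where the last step uses the concavity of $1-e^{-x}$. For $d<\delta$ we have $-\ln(1-d)\le d/(1-\delta)$. The original weak sensors at $\ell$ thus detect with probability at most $1-e^{-h_\ell/(1-\delta)}$.

The coverage of $\ell$ is affine in the detection probability of its bundles. By (EC.4), its expectation is at least $(1-\delta)^2$ times the original coverage. Some outcome of the random deployment therefore satisfies the claim.

*Step 2: Rounding.* Every unit other than the incomplete bundle has rate at least $\delta/2$. Round these rates down to multiples of $\delta^2/2$. Each keeps at least a fraction $1-\delta$ of its value, and each stays at least $\delta/2$ because $1/\delta$ is an integer. By (EC.4), the objective also keeps a fraction $1-\delta$.

The rounded units fall into at most $D=2/\delta^2$ classes of equal rate. The incomplete bundle forms one more class. If a location has more than $D$ rounded units, keep only $D$ of them. Its coverage is still at least $1-(1-\delta/2)^D\ge1-e^{-1/\delta}\ge1-\delta$.

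Call a nonempty multiset of at most $D+1$ classes a *pattern*. The number $Q$ of patterns depends only on $\delta$. We have shown that some deployment in which each location is empty or follows a pattern has rounded value at least $(1-\delta)^4V^\eta$.

*Step 3: Enumerating counts.* Order the patterns by their coverage $q_1\ge\dots\ge q_Q$, and put $q_{Q+1}=0$. A vector $x\in\mathbb Z^Q_{\ge0}$ of pattern counts is *feasible* if $\sum_px_p\le n$ and no class is used beyond its supply. Since $\bar\xi$ is nonincreasing, it is best to place these patterns in order at the first locations. Summation by parts gives the value

$$F(x)=\sum_{p=1}^Q(q_p-q_{p+1})\,\Xi(x_1+\dots+x_p).$$

Let the *grid* consist of 0 and the integers $\lceil(1+\delta)^t\rceil\le n$ with $t\in\mathbb Z_{\ge0}$. For an integer $x_p\in[\![1,n]\!]$, take the largest $t$ with $(1+\delta)^t\le x_p$. Then $x'_p=\lceil(1+\delta)^t\rceil$ satisfies $(1-\delta)x_p\le x'_p\le x_p$. Rounding all positive counts in this way preserves feasibility. Since $\Xi$ is concave and $\Xi(0)=0$, we have $\Xi(k')\ge(k'/k)\,\Xi(k)$ for $0\le k'\le k$ and $k>0$. Hence $F(x')\ge(1-\delta)F(x)$.

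The algorithm enumerates all vectors with coordinates in the grid and keeps a feasible one that maximizes $F$. Its value is at least $(1-\delta)^5V^\eta\ge(1-\varepsilon)V^\eta$. Deploy the corresponding sensors, compute their true coverage vector, and sort it into a nonincreasing vector $z^\eta\in\mathcal Z^\eta$. Neither restoring the true rates nor sorting lowers the value. Set $\sigma^\varepsilon_I(\cdot\mid\eta)=\rho[z^\eta]$. Proposition 2 and Theorem 1 now give the stated guarantees.

The grid has $O(\delta^{-1}(1+\log n))$ points. The enumeration therefore costs at most $g_0(\delta)(1+\log n)^Q$ operations for some function $g_0$. This is at most $n+g_1(\delta)$, where

$$g_1(\delta)=\sup_{n\ge1}\big\{g_0(\delta)(1+\log n)^Q-n\big\}<\infty.$$

The remaining work consists of sorting, linear scans, and computations that depend only on $\delta$. Summing over types gives $O(N\log N)+|\Theta_I|\,g(\varepsilon)$.

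*(ii)* We reduce from Numerical Three-Dimensional Matching, which is strongly NP-complete (Garey and Johnson 1979, problem SP16). An instance consists of positive integers $\alpha_\ell,\beta_\ell,\gamma_\ell<R$, for $\ell\in[\![1,n]\!]$, with total sum $nR$. The question is whether they can be split into $n$ triples of sum $R$, each containing one number from each list.

Sort $\gamma$ in nonincreasing order and put $M=20nR^3$. Location $\ell$ has capacity $M+\gamma_\ell$, and every item has $v=w=1$. Then $G$ is concave and $\bar\xi_\ell=M+\gamma_\ell$. Let $a_1,\dots,a_{2n}$ be the numbers $\alpha_\ell$ and $\beta_\ell+2R$. Sensor $s$ has rate $(M-a_s)/(2M)$. By (6), $V=m-\min U$, where $m\le2nM$ is the total capacity and

$$U=\sum_{\ell=1}^n(M+\gamma_\ell)\prod_{s\in S_\ell}\frac{M+a_s}{2M}.$$

Suppose first that each location $\ell$ receives exactly two sensors, with numbers $a'_\ell$ and $a''_\ell$. Put $t_\ell=\gamma_\ell+a'_\ell+a''_\ell$, so that $\sum_\ell t_\ell=3nR$. Expanding the products gives

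$$4M^2U=A_0+\frac M2\sum_\ell(t_\ell-3R)^2+\sum_\ell\gamma_\ell a'_\ell a''_\ell,\tag{EC.5}$$

where

$$A_0=nM^3+3nRM^2+\frac M2\Big(9nR^2-\sum_\ell\gamma_\ell^2-\sum_sa_s^2\Big)$$

does not depend on the deployment. The last sum in (EC.5) lies between 0 and $9nR^3\le M/2$.

Two sensors from the $\alpha$ list give $t_\ell<3R$, and two from the $\beta$ list give $t_\ell>4R$. Hence all $t_\ell$ can equal $3R$ if and only if the matching exists. In that case $4M^2\min U\le A_0+M/2$. Otherwise, the integers $t_\ell-3R$ sum to zero and are not all zero. Their squares then sum to at least 2, and (EC.5) is at least $A_0+M$.

Now suppose that some location does not receive exactly two sensors. For every integer $h\ge0$,

$$2^{-h}\ge\frac14-\frac3{16}(h-2)+\frac1{16}\,\mathbb 1_{\{h\ne2\}}.$$

This is checked directly for $h\le3$, and the right side is negative for $h\ge4$. Since $\sum_\ell|S_\ell|\le2n$, we obtain $U\ge M\sum_\ell2^{-|S_\ell|}\ge M(n/4+1/16)$. Using $M/4\ge3nR+1$ and $M\ge\frac92nR^2+1$, we get

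$$4M^2U\ge nM^3+\frac{M^3}4\ge nM^3+(3nR+1)M^2\ge A_0+M.$$

Thus $V\ge m-(A_0+M/2)/(4M^2)$ if the matching exists, and $V\le m-(A_0+M)/(4M^2)$ otherwise. All capacities, and all numerators and denominators of the rates, are bounded by a polynomial in $n$ and $R$. This proves strong NP-hardness.

The two thresholds differ by $1/(8M)$, and $V\le2nM$. An approximation of $V$ with relative error below $1/(32nM^2)$ therefore decides the instance, which rules out a fully polynomial-time approximation scheme unless P = NP. □
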